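# Community Consensus: A Short Proof from One Extremal Limit Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the community consensus theorem of Gava, Vékássy, Cavorsi, Gil and Mallmann-Trenn. The theorem concerns a set of agents of which $f$ are malicious and each has at most $k$ neighbors outside the set. As in the original update rule, each agent shows one value per round to all its neighbors. If the induced subgraph is $(k,f+1)$-excess robust and has minimum degree at least $2f+k+1$, then its legitimate agents, running the median consensus algorithm, stay within their initial range and converge to a common value. The original proof takes convergence from a theorem of Zhang and Sundaram, and the standard proofs of such theorems follow a sequence of thresholds over many rounds. We instead choose a limit point of the execution with the fewest legitimate agents at the extremes, and look at a single update. The only analytic tools are continuity and the Bolzano–Weierstrass theorem.

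**Keywords:** Resilient Consensus, Median, Communities, Excess Robustness, Cohesive Sets

## I. Introduction

This paper gives a simpler proof that the median consensus algorithm (MCA) reaches agreement inside a community. Communities were introduced by Gava et al. [1]. They are regions of a network whose robustness and minimum degree are large enough to offset both their malicious members and their links to the outside. The main theorem of [1] says that the legitimate members of such a region converge to a common value in their initial range, even when the network as a whole does not agree.

The proof in [1] is a reduction. It establishes a reachability property and an isolation property, and then appeals to Theorem 1 of Zhang and Sundaram [2], which is the case of a network made of one community. The convergence argument is contained in that citation, so a simpler proof has to replace it too.

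Our proof has two parts and cites no consensus result. A count shows that a community cannot contain two disjoint groups whose legitimate members each have a majority of their neighbors on their own side. An extremal choice of limit point shows that the agents at the lowest value form such a group, and so do the agents at the highest value. The two values therefore coincide. The hypotheses and conclusion are those of [1], in its formal model of one value per agent per round.

Section II compares the argument with earlier ones. Sections III–V give the definitions, and Section VI contains the theorem and its whole proof. Section VII examines the fault model, and Section VIII concludes.

## II. Related Literature

MCA and excess robustness are due to Zhang and Sundaram [2]. The standard route from robustness to consensus is that of LeBlanc, Zhang, Koutsoukos and Sundaram [3], written for the closely related W-MSR algorithm. One supposes that the smallest and largest legitimate values have limits $a<b$. With $N$ legitimate agents and a lower bound $\beta$ on the averaging weights, one chooses a margin $\epsilon_0$, a slack $\epsilon<\beta^N\epsilon_0/(1-\beta^N)$, and thresholds

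$$\epsilon_{j+1}=\beta\epsilon_j-(1-\beta)\epsilon .$$

From a sufficiently late time, one follows the agents above $b-\epsilon_j$ and those below $a+\epsilon_j$ for up to $N$ rounds. In each round one checks that the sets are disjoint, applies robustness, and estimates the updates to show that some legitimate agent leaves and none enters. The formalization by Tekriwal et al. [4] sets out these steps in full. Direct contraction proofs, such as [5], [6], dispense with the slack and give a rate. They still need quantitative estimates and an induction over rounds.

We keep two ideas from this line of work: the legitimate range is nested in time, and one should count the agents at its ends. The thresholds, the slack, the weight estimates and the induction are replaced by one minimal choice. Robustness is applied once, to two exact level sets.

The other ingredients also have precedents. Compactness and limit sets are familiar in consensus theory; see Moreau [7] and Lorenz and Lorenz [8]. Angeli and Manfredi [9] use related invariance reasoning for continuous-time networks with adversaries, under conditions expressed through Petri nets. Our cohesive sets adapt those of Morris [10], which Mei et al. [11] use for weighted-median dynamics. Cheng and Mei [12] relate consensus in a mixed average and median model to the absence of two disjoint cohesive sets, and observe that the extreme level sets of an equilibrium are cohesive. In our setting the adversary need never settle, so no equilibrium is given. The minimal choice supplies a substitute for one.

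## III. Background: Robustness

Graphs are finite, simple and undirected. For a graph $H$, let $\mathcal N^H_u$ be the set of neighbors of $u$. For a set $S$ of vertices and an integer $r\ge0$, put

$$\mathcal X^r_S=\{u\in S:\ |\mathcal N^H_u\setminus S|-|\mathcal N^H_u\cap S|\ge r\}.$$

**Definition 1** ($(r,s)$-excess robustness [2])**.** The graph $H$ is *$(r,s)$-excess robust* if any two disjoint nonempty vertex sets $S_1,S_2$ satisfy

$$|\mathcal X^r_{S_1}|+|\mathcal X^r_{S_2}|\ge s,\qquad\text{or}\quad \mathcal X^r_{S_1}=S_1,\qquad\text{or}\quad \mathcal X^r_{S_2}=S_2 .$$

## IV. Problem Formulation

### A. Graph Structure and Notation

The agents are the vertices of a graph $G=(V,E)$, partitioned into nonempty sets $V_1,\dots,V_c$. We write $\mathcal N_u$ for the neighborhood of $u$ in $G$, and $G[V_i]$ for the subgraph induced by $V_i$. Each agent of $V_i$ has at most $k_i$ neighbors outside $V_i$. In round $t=0,1,\dots$, agent $v$ has a value $\xi_v(t)\in\mathbb R$, which its neighbors read.

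### B. Fault Model

The set $V_i$ consists of $f_i$ *malicious* agents and a set $L_i$ of *legitimate* ones. Malicious values are arbitrary: they may be coordinated, time-varying and unbounded. The authors of [1] call these agents Byzantine. In their update rule, as here, all neighbors of $v$ read the same number $\xi_v(t)$. Section VII returns to this point.

### C. Community Structure

**Definition 2** (Community [1])**.** The graph $G[V_i]$ is a *$(k_i,f_i)$-community* if it is $(k_i,f_i+1)$-excess robust and has minimum degree at least $2f_i+k_i+1$.

## V. The Median Consensus Algorithm and RAC

The *middle entries* of a sorted list of $d\ge1$ numbers are those in positions $\lceil d/2\rceil$ and $\lfloor d/2\rfloor+1$. The *median* is their average. Two facts follow from the definition.

- **(M1)** If more than half of the entries lie in an interval, so do both middle entries. Indeed, those entries form a consecutive block, and a block longer than $d/2$ covers both middle positions.
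- **(M2)** If all entries lie in $[a,b]$ and the median is an endpoint, then more than half of the entries equal that endpoint. Indeed, both middle entries must equal it, and hence so does every entry beyond them on that side.

For $x\in\mathbb R^V$, let $\operatorname{med}_u(x)$ be the median of $(x_v)_{v\in\mathcal N_u}$. It is continuous in $x$. A legitimate agent $u$ runs MCA, with parameter $\alpha\in(0,1)$, by setting

$$\xi_u(t+1)=\alpha\,\xi_u(t)+(1-\alpha)\operatorname{med}_u(\xi(t)).\tag{1}$$

Fix $i$, and let $I(t)$ be the smallest closed interval containing $\xi_u(t)$ for all $u\in L_i$.

**Definition 3** (Resilient Asymptotic Consensus)**.** The agents of $L_i$ reach *RAC* if the following hold for all initial values and all behaviors of the malicious agents.

- *Agreement:* the sequences $\xi_u(t)$, $u\in L_i$, converge to one common limit.
- *Safety:* $\xi_u(t)\in I(0)$ for all $u\in L_i$ and $t\ge0$.

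This form of safety implies the one in which the initial range is taken over all of $V_i$.

## VI. Theoretical Results

**Theorem 1** (Gava et al. [1, Theorem 1])**.** *In the model of Section IV, let $V_i$ contain $f_i$ malicious agents, and let each agent of $V_i$ have at most $k_i$ neighbors outside $V_i$. Suppose that*

1. *$G[V_i]$ is $(k_i,f_i+1)$-excess robust;*
2. *$G[V_i]$ has minimum degree at least $2f_i+k_i+1$;*
3. *every agent of $L_i$ follows (1).*

*Then the agents of $L_i$ reach RAC.*

**Remark 1.** Nothing is assumed about the values of agents outside $V_i$. The case $c=1$, $k_i=0$ is the convergence result that [1] takes from [2], so that result is reproved here.

### A. Proof Idea

The intervals $I(t)$ shrink to some interval $[a,b]$. At a limit point of the execution, an update cannot bring a new legitimate agent to $a$ or $b$, because each agent keeps a share of its own value. If the limit point has as few legitimate agents at $a$ or $b$ as possible, an update cannot remove one either. Each of these agents must then agree with a majority of its neighbors. Robustness allows this only when $a=b$.

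### B. Formal Analysis

**Definition 4** (Cohesive set)**.** A set $T\subseteq V$ is *cohesive* if it meets $L_i$ and every $u\in T\cap L_i$ has more than half of its neighbors in $T$.

Neighbors are counted in $G$, and $T$ may contain malicious and external agents.

**Proposition 1.** *Under the hypotheses of Theorem 1, (a) $L_i$ is cohesive, and (b) any two cohesive sets intersect.*

*Proof.* (a) By the degree bound, every agent of $V_i$ has at least $f_i+k_i+1$ neighbors in $L_i$, which is therefore nonempty. It has at most $f_i+k_i$ other neighbors.

(b) Suppose that $T_1,T_2$ are cohesive and disjoint, and put $S_j=T_j\cap V_i$. Every legitimate $u\in S_j$ satisfies

$$|(\mathcal N_u\cap V_i)\setminus S_j|\ \le\ |\mathcal N_u\setminus T_j|\ <\ |\mathcal N_u\cap T_j|\ \le\ |\mathcal N_u\cap S_j|+k_i .$$

So the disjoint sets $\mathcal X^{k_i}_{S_1}$ and $\mathcal X^{k_i}_{S_2}$, formed in $G[V_i]$, contain only malicious agents. Their sizes add up to at most $f_i$. Also $\mathcal X^{k_i}_{S_j}\ne S_j$, since $S_j$ meets $L_i$. This contradicts $(k_i,f_i+1)$-excess robustness. ∎

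### C. Proof of Theorem 1

*Safety.* Since $L_i$ is cohesive, (M1) places both middle entries read by any $u\in L_i$ at time $t$ in $I(t)$. By (1), $I(t+1)\subseteq I(t)$. This proves safety, and shows that the intervals $I(t)$ decrease to an interval $[a,b]$.

*Agreement.* It suffices to show that $a=b$. For each $v\in V$, let $x_v(t)$ be the point of $I(t)$ nearest to $\xi_v(t)$. This clipping preserves order, and it moves neither the values of the agents of $L_i$ nor the middle entries they read. Hence $x(t)$ also satisfies (1) on $L_i$.

The sequence $x(t)$ is bounded, so its set $\Omega$ of subsequential limits is nonempty. Every $y\in\Omega$ satisfies

$$y\in[a,b]^V,\qquad \min_{u\in L_i}y_u=a,\qquad \max_{u\in L_i}y_u=b.\tag{2}$$

Choose $y\in\Omega$ to minimize the size of

$$Z(y)=\{u\in L_i:\ y_u\in\{a,b\}\}.$$

Take times $t_n\to\infty$ with $x(t_n)\to y$. After passing to a subsequence, $x(t_n+1)$ converges to some $z\in\Omega$. By continuity,

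$$z_u=\alpha\,y_u+(1-\alpha)\operatorname{med}_u(y)\qquad(u\in L_i).$$

Both $y_u$ and $\operatorname{med}_u(y)$ lie in $[a,b]$, and $0<\alpha<1$. So $z_u$ can be an endpoint only if both equal that endpoint:

$$y_u=\operatorname{med}_u(y)=z_u\qquad\text{for all }u\in Z(z).\tag{3}$$

In particular $Z(z)\subseteq Z(y)$, and minimality gives $Z(z)=Z(y)$.

By (3) and (M2), every $u\in Z(y)$ now shares its value $y_u$ with more than half of its neighbors. The sets $\{v\in V:y_v=a\}$ and $\{v\in V:y_v=b\}$ meet $L_i$ by (2), so both are cohesive. By Proposition 1(b) they intersect. Hence $a=b$. ∎

*Implications.* The proof uses the graph only through the two conclusions of Proposition 1. They therefore suffice for RAC whether or not $G[V_i]$ is a community. Unlike the contraction method, the argument gives no explicit rate of convergence. The theorem of [1] asserts none.

## VII. The Role of the Fault Model

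The word "Byzantine" is often used for agents that may send different values to different neighbors in the same round [3]. We record how far Theorem 1 extends to such agents.

*Outside the community, the theorem still holds.* Replace each external agent by one copy for each of its edges into $V_i$, and let that copy hold the value sent along the edge. This changes neither $G[V_i]$, nor $k_i$, nor any update in $L_i$. Theorem 1 applies to the new graph.

*Inside the community, the statement would be false.* Take $G=G[V_1]=K_6$, with $f_1=2$ and $k_1=0$. The degree is $5=2f_1+1$. Of two disjoint nonempty sets, the smaller one, $S$, has at most three members. Each of them has at most two neighbors in $S$ and at least three outside it. Thus $\mathcal X^0_S=S$, and $K_6$ is a $(0,2)$-community.

Give the four legitimate agents the values $0,0,1,1$, and let both malicious agents send each legitimate agent its own value. An agent at $0$ reads $0,0,0,1,1$, and an agent at $1$ reads $0,0,1,1,1$. No legitimate agent ever moves. The convention of one value per round in the update rule of [1] therefore cannot be dropped for members of the community.

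## VIII. Conclusions

The community consensus theorem of [1] follows, under its original hypotheses, from a count of neighbors and one update at a suitably chosen limit point. Choosing that point to have the fewest legitimate agents at the extremes does the work of the usual induction over thresholds, and no earlier convergence theorem is needed.
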